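\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\Sig}{\mathrm{SIGReg}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}

\title{Exact SIGReg World Models Learn Nothing About a Generic World:\\
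Disjointness from All Smooth Dynamics with a Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A JEPA world model trained with SIGReg has two targets: zero prediction loss and
Gaussian embeddings. We prove that, for a generic deterministic world, a smooth
predictor meets both only if the embeddings are \emph{independent} of the world.
Here generic refers to Baire category among measure-preserving transformations, and
smooth means a bounded, H\"older continuous derivative. One residual set of worlds
serves for all widths, all smooth predictors, all encoders (including stochastic
ones), and all latent laws with a density and finite variance. The same worlds have
exact lossless VICReg models of width one. As a consequence, a generic
measure-preserving transformation is disjoint from every $C^{1+\alpha}$
diffeomorphism of a compact manifold with an absolutely continuous invariant
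probability measure. This strengthens the recent negative solution of the smooth
realisation problem from one example to a generic one, from $C^\infty$ to
$C^{1+\alpha}$, and from non-isomorphism to disjointness. The proof shows that the
past and future of a smooth model decouple given a small amount of side information,
and builds worlds in which they do not. Full proofs are in
Appendix~\ref{app:proofs}.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Joint-Embedding Predictive Architecture (JEPA) maps the state $X_t$ of a world to
an embedding $Z_t\in\R^d$ and fits a predictor $P$ with $Z_{t+1}\approx P(Z_t)$. A
regulariser excludes constant embeddings. VICReg \cite{vicreg} constrains their
covariance, while SIGReg \cite{lejepa} asks for the full law $\mathcal N(0,I_d)$.
Arnez and Gomez-Villa \cite{source} interpret the prediction loss and the
regulariser as the complexity and informativeness terms of an active-inference free
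energy. They prefer SIGReg because a Gaussian latent has a known differential
entropy, whereas a covariance only bounds that entropy from above.

Their analysis begins once Gaussianity has been achieved. We ask what achieving it
costs. Take the most favourable case, a world that is deterministic and fully
observed. Can both terms be at their optimum while the latent still describes the
world?

\paragraph{The problem: an exact world model is a smooth realisation.}
If both targets are met, then $P$ preserves the Gaussian measure. If the encoder is
also deterministic and lossless, then the world is isomorphic to a smooth
measure-preserving map. Whether such a map exists is the smooth realisation problem,
which goes back to von Neumann \cite{vn}. On compact manifolds the only known
obstruction was, for a long time, infinite entropy \cite{kush}. A preprint of
September 2026 \cite{openai} constructs a zero-entropy system that is isomorphic to
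no $C^\infty$ diffeomorphism of a compact manifold preserving a smooth positive
density.

That statement leaves the question about world models open. An encoder may discard
most of the state, and it may add randomness. A predictor may be non-invertible and
only finitely smooth. The relevant question is whether \emph{any} dependence between
the world and the latent can survive.

\paragraph{Contributions.}
\emph{(1) A collapse theorem (Section~\ref{sec:main}).} For a generic world no
dependence survives (Theorem~\ref{thm:main}). In Furstenberg's terminology
\cite{furst}, the world is \emph{disjoint} from all smooth models with a density at
once. Neither the density nor the smoothness can be omitted
(Proposition~\ref{prop:sharp}).
\emph{(2) An information-theoretic obstruction (Sections~\ref{sec:split}
and~\ref{sec:worlds}).} The law of a length-$n$ observation of a smooth model is,
outside a small event, at most a polynomial factor times a mixture of $2^{o(n)}$
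laws under which past and future are independent (Proposition~\ref{prop:split}).
Bilinear parity checks, spread over many time scales, produce worlds that no such
model can follow (Proposition~\ref{prop:blocks}).

\paragraph{What the theorem implies.}
For ergodic theory, a generic transformation has no non-trivial factor in common
with any conservative $C^{1+\alpha}$ diffeomorphism
(Corollary~\ref{cor:manifold}). For world models, driving the SIGReg objective to
zero within a fixed smoothness budget removes all information about each fixed
feature of a generic world (Corollary~\ref{cor:approx}). VICReg escapes the theorem
because it permits singular latent laws, which is also why it cannot certify the
latent entropy.

\paragraph{A caveat.}
Baire category is not a model of the environments used in practice. A world that is
itself a smooth conservative system lies in the exceptional set. The theorem shows
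that a guarantee for exact SIGReg models needs structural assumptions on the world.
Determinism, full observability and zero entropy do not suffice.

\paragraph{Organisation.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:background}
records three published facts. Section~\ref{sec:method} states the results and
explains the mechanism. Section~\ref{sec:conclusion} gives their limitations.

\section{Related Work}
\label{sec:related}

\paragraph{JEPAs and Gaussian latents.}
SIGReg was introduced in \cite{lejepa} and used for world modelling in \cite{lewm}.
Klindt, LeCun and Balestriero \cite{klindt} prove linear recovery when the world is
Gaussian and the width matches its dimension. Nicollier et al.\ \cite{nicollier}
treat other latent geometries with a matching target law. These results assume a
world adapted to the regulariser. We make no such assumption and leave the width and
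the encoder free.

\paragraph{Smooth realisation.}
Many systems do have smooth conservative models \cite{ak,katok,fw}. Every ergodic
system of finite entropy has a smooth model if the invariant measure may be singular
\cite{lt}. The closest earlier result is \cite{openai}. We compare only with its
stated theorem: we have not examined its proof, and nothing below uses it. Del Junco
\cite{dj} showed that a generic transformation is disjoint from one \emph{fixed}
ergodic system. Our residual set has to serve for uncountably many systems, with
arbitrary finite entropy and with Lyapunov exponents that may vanish.

\paragraph{Volume estimates and common information.}
Our volume estimate is a relative of the Bowen--Ruelle volume lemma \cite{br}.
Working at exponentially small scales in order to neutralise zero exponents is an
established device in Pesin theory; see for example \cite{dkrh}. The cost of making
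two variables conditionally independent was studied by Wyner \cite{wyner}. That
mutual information need not be carried by a short common description is due to
G\'acs and K\"orner \cite{gk}; see also Muchnik \cite{muchnik}. We use the standard
Hadamard-matrix bound for bilinear relations, as in two-source extraction \cite{cg}.

\section{Background}
\label{sec:background}

\paragraph{Notation.}
Entropy $H$, mutual information $I$ and $\log$ are in base two. On $\R^d$ we use the
maximum norm $|\cdot|$, its operator norm, and Lebesgue measure $\vol$. Lebesgue
measure on $[0,1]$ is $m$. A \emph{world} is an element $T$ of the group $\Aut$ of
invertible $m$-preserving transformations of $[0,1]$. A \emph{joining} of two
measure-preserving maps is a coupling of their measures that is invariant under the
product map. The maps are \emph{disjoint} if the product measure is their only
joining.

\paragraph{Fact 1 (generic worlds).}
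The weak topology makes $\Aut$ a Polish space. It is generated by the functions
$T\mapsto m(D\cap T^{-1}D')$, where $D,D'$ are dyadic intervals. If $T_k\to T$, then
$f\circ T_k\to f\circ T$ in $L^1$ for every $f\in L^1(m)$. The weakly mixing
transformations (those with $T\times T$ ergodic) form a residual set \cite{halmos},
and so do the transformations of zero entropy \cite{rokhlin}.

\paragraph{Fact 2 (Oseledets--Pesin regularity).}
Let $P:\R^d\to\R^d$ be $C^1$ with bounded derivative. Let $\mu$ be an invariant
probability measure with $\ln|\det DP|\in L^1(\mu)$. Write $z_t=P^tz_0$,
$A_t=DP(z_t)$ and $A_{s,t}=A_{t-1}\cdots A_s$. Call $z_0$
\emph{$(n,\chi,B)$-regular} if $A_{0,n}$ is invertible and there are splittings
$\R^d=E_t\oplus F_t$, with both projections of norm at most $B$, such that for
$0\le s\le t\le n$ we have $A_{s,t}E_s=E_t$, $A_{s,t}F_s=F_t$ and
\begin{equation}
|A_{s,t}v|\ge B^{-1}e^{\chi(t-s)}|v|\quad(v\in E_s),\qquad
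|A_{s,t}v|\le B|v|\quad(v\in F_s).
\label{eq:regular}
\end{equation}
For every $\eta>0$ there is $\chi>0$ such that, for every $\zeta>0$,
\[
\liminf_{n\to\infty}\mu\{z_0\text{ is }(n,\chi,e^{\zeta n})\text{-regular}\}\ge1-\eta .
\]
This is the multiplicative ergodic theorem with tempered constants
\cite{oseledets,bp}, applied on the natural extension. One takes for $E_t$ the sum
of the Oseledets spaces with positive exponent and for $F_t$ the sum of the others;
either may be zero. One chooses $\chi$ so that an exponent lies in $(0,\chi]$ with
probability at most $\eta$.

\paragraph{Fact 3 (Mazur's lemma).}
Suppose a uniformly bounded sequence of continuous functions on a compact metric
space tends to zero pointwise. Then every tail of the sequence has finite convex
combinations of arbitrarily small supremum norm. (The sequence is weakly null by
dominated convergence, and the weak and norm closures of a convex set agree.)

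\section{Method: Generic Worlds Are Disjoint from Smooth Models}
\label{sec:method}

We first state the theorem and its consequences (\S\ref{sec:main}). We then give the
property shared by smooth models (\S\ref{sec:split}) and the worlds that exploit it
(\S\ref{sec:worlds}).

\subsection{The collapse theorem}
\label{sec:main}

\begin{definition}[Smooth predictors and encodings]
For an integer $L\ge2$, let $\cP(d,L)$ be the set of $C^1$ maps $P:\R^d\to\R^d$ with
\[
|P(0)|\le L,\qquad \|DP(z)\|\le L,\qquad \|DP(z)-DP(z')\|\le L|z-z'|^{1/L}
\]
for all $z,z'$. A predictor is \emph{smooth} if it lies in some $\cP(d,L)$. An
\emph{encoding} of a world $T$ is a stationary process $(X_t,Z_t)_{t\in\Z}$ in
$[0,1]\times\R^d$ with $X_0\sim m$ and $X_{t+1}=TX_t$.
\end{definition}

Every map with a bounded, uniformly H\"older derivative is smooth in this sense.
This includes all multilayer perceptrons with tanh, softplus or GELU activations.
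Encodings include deterministic encoders $Z_t=f(X_t)$ with $f$ merely measurable, as
well as stochastic and recurrent encoders in their stationary regime.

\begin{theorem}[Collapse in a generic world]
\label{thm:main}
There is a residual set $\cR\subset\Aut$ of weakly mixing zero-entropy worlds with
the following property. Let $T\in\cR$ and $d\ge1$, let $P$ be a smooth predictor on
$\R^d$, and let $(X_t,Z_t)$ be an encoding of $T$ such that
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $Z_1=P(Z_0)$ almost surely;
\item $Z_0$ has a Lebesgue density and a finite second moment.
\end{enumerate}
Then the processes $(X_t)_{t\in\Z}$ and $(Z_t)_{t\in\Z}$ are independent.
\end{theorem}

Hypothesis (ii) holds when SIGReg vanishes. It also holds for every latent of finite
variance whose differential entropy exceeds $-\infty$. In particular, no
deterministic encoder satisfies both (i) and (ii).

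\begin{corollary}[Smooth realisation fails generically]
\label{cor:manifold}
Let $T\in\cR$. Let $S$ be a $C^{1+\alpha}$ diffeomorphism, $\alpha>0$, of a compact
smooth manifold, possibly with boundary, equipped with an absolutely continuous
invariant probability measure. Then $T$ and $S$ are disjoint. In particular, no
non-trivial factor of $T$ is a factor of $S$.
\end{corollary}

The theorem also constrains approximate optima. For a law $\mu$ with characteristic
function $\hat\mu$, the population regulariser is
\[
\Sig(\mu)=\int_{S^{d-1}}\int_\R
\bigl|\hat\mu(s\theta)-e^{-s^2/2}\bigr|^2e^{-s^2/2}\,ds\,d\theta .
\]
As in the constant-noise model of \cite{source}, we measure information after adding
independent noise $\sigma\xi$, where $\xi\sim\mathcal N(0,I_d)$.

\begin{corollary}[Minimising sequences forget the world]
\label{cor:approx}
Fix $T\in\cR$, $d$, $L$ and $\lambda,\sigma>0$. Suppose that encodings $(X_t,Z_t^k)$
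and predictors $P_k\in\cP(d,L)$ satisfy
\[
\E\|Z_1^k-P_k(Z_0^k)\|_2^2+\lambda\,\Sig(\mathrm{law}\,Z_0^k)\longrightarrow0 .
\]
Then $I(\varphi(X_0);Z_0^k+\sigma\xi)\to0$ for every measurable $\varphi$ with
finitely many values.
\end{corollary}

\begin{remark}[Relation to enforced informativeness]
Such sequences exist with deterministic, exactly Gaussian encoders. Take a Rokhlin
tower of height $k$ with remainder of measure at most $1/k$. Let the encoder have
Gaussian law on the base and on the remainder, and be constant along orbits inside
the tower. With $P_k$ the identity, the prediction loss is $O(k^{-1/2})$ by
Cauchy--Schwarz. Along this sequence the informativeness $I(X_0;Z_0^k+\sigma\xi)$
stays at the maximum identified in \cite{source}, while the information about each
fixed feature vanishes. Corollary~\ref{cor:approx} says that every minimising
sequence loses those features.
\end{remark}

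The next proposition delimits the theorem. Its ingredients are classical
\cite{krieger,furst,quas}, and we claim no novelty for it.

\begin{proposition}[Density and smoothness are both needed]
\label{prop:sharp}
For every $T\in\cR$, and in each of the following cases, there is a width-one
encoding in which $Z_1=P(Z_0)$ and $X_0$ is a function of $Z_0$:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $P$ is smooth, the encoder is deterministic, and $Z_0$ has mean $0$ and
variance $1$;
\item $P$ is $8$-Lipschitz and $Z_0\sim\mathcal N(0,1)$.
\end{enumerate}
\end{proposition}

\begin{table}[h]
\centering
\small
\caption{What a latent with zero prediction loss can retain about a generic world.}
\begin{tabular}{@{}llll@{}}
\toprule
Latent law & Predictor & Retained & Result\\
\midrule
Unit covariance (VICReg) & smooth & everything, at width 1 & Prop.~\ref{prop:sharp}(a)\\
Gaussian (SIGReg) & Lipschitz & everything, at width 1 & Prop.~\ref{prop:sharp}(b)\\
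Gaussian (SIGReg) & smooth & \textbf{nothing, at any width} & Thm.~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Smooth models split}
\label{sec:split}

\begin{definition}[Splitting defect]
\label{def:split}
Let $\kappa>0$. A measure $\nu'$ on $\{0,1\}^{\{0,\dots,n\}}$ \emph{$\kappa$-splits}
if, for every integer $c$ with $n/4\le c<n$, we have
\[
\nu'\le2^{\sqrt n}\,Q_c ,
\]
where $Q_c$ is a mixture of at most $2^{\kappa n}$ probability laws, under each of
which $(y_0,\dots,y_c)$ and $(y_{c+1},\dots,y_n)$ are independent. For a stationary
law $\nu$ on $\{0,1\}^\Z$ with marginal $\nu_n$ on $\{0,\dots,n\}$, put
\[
\delta_{n,\kappa}(\nu)=\inf\{1-\mathrm{mass}(\nu'):\ 0\le\nu'\le\nu_n,\
\nu'\text{ $\kappa$-splits}\}.
\]
A weakly compact set $\cK$ of stationary laws is an \emph{$\eps$-splitting family}
if $\limsup_n\delta_{n,\kappa}(\nu)\le\eps$ for all $\nu\in\cK$ and all $\kappa>0$.
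\end{definition}

The number of components may be exponential in $n$, but the domination factor is
much smaller. The argument depends on that difference. It also needs the same $\nu'$
to serve all cuts, since otherwise a model could align its bad times with the block
boundaries of the world.

Absolute continuity is not a closed condition, so we work with slightly larger
classes. Let $\cM(d,L,\eps)$ consist of the pairs $(P,\mu)$, with $P\in\cP(d,L)$ and
$\mu$ a $P$-invariant probability measure, such that
\begin{equation}
\int|z|^2d\mu\le L,\qquad \int\ln|\det DP|\,d\mu\ge0,\qquad
\mathrm{mass}(\mu\wedge L\vol)\ge1-\eps .
\label{eq:class}
\end{equation}
Here $\wedge$ is the minimum of two measures. Fix a Lipschitz function
$g:\R^d\to[\frac14,\frac34]$. The \emph{read-out} of $(P,\mu)$ is the binary process
$(Y_t)$ whose terms, given a stationary orbit $(Z_t)$, are independent with means
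$g(Z_t)$.

\begin{proposition}[Splitting]
\label{prop:split}
The laws of the read-outs of the members of $\cM(d,L,\eps)$ form an $\eps$-splitting
family.
\end{proposition}

\begin{proof}[Proof sketch]
Record the orbit at exponentially small resolution. At that scale H\"older
continuity makes the non-linear terms exponentially small, while the constants of
Fact~2 are subexponential. The volume of an itinerary is therefore given, up to
polynomial factors, by the linearised dynamics. Once a short stretch of the
itinerary before the cut is fixed, the future constrains only $E_t$ and the past
only $F_t$. The volume then factorises. See \S\ref{app:stage1}.
\end{proof}

\subsection{Worlds that a splitting process cannot follow}
\label{sec:worlds}

A \emph{block system} of length $N$ with label set $\cW$ is an automorphism of a
non-atomic standard probability space, together with a measurable, equivariant
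division of time into consecutive blocks of length $N$, each carrying a label. Given
the division, each label is uniform on $\cW$; different labels may be dependent. In
a joining with a binary process $Y$, the \emph{block information} is the mutual
information between the label of the block containing time $0$ and the word that $Y$
spells on that block.

\begin{proposition}[Unreadable labels]
\label{prop:blocks}
Let $0<\eps<1$, let $\cK$ be an $\eps$-splitting family, and let $j_0,b$ be positive
integers. There is a block system of length $2^{j_0}$ with $2^b$ labels such that
every joining with a member of $\cK$ has block information at most $4\eps b$.
\end{proposition}

\begin{proof}[Proof sketch]
Merge blocks in pairs repeatedly, imposing a few bilinear parity checks at each
merge, until the entropy per unit time has dropped by a factor of about $\eps$. A
short side message cannot decouple two labels tied by such a check. So at a scale
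where $Y$ splits, the check lowers the entropy of the labels but barely lowers the
information that $Y$ has about them. Fact~3 distributes the checks so that each
member of $\cK$ splits at the scales carrying almost all of them. The information is
small at the end because the entropy is small. It was therefore small at the start.
See \S\ref{app:stage2}.
\end{proof}

To deduce Theorem~\ref{thm:main}, we let the labels stand for nearly orthogonal orbit
segments of a given world. The resulting system is close to that world, and a
read-out correlated with it would reveal its labels. Baire's theorem then combines
the countably many classes $\cM(d,L,\eps)$. See \S\ref{app:stage3}.

\section{Conclusion and Future Work}
\label{sec:conclusion}

A density for the latent appears to constrain only its one-time marginal. Together
with a smooth exact predictor, it also constrains how the latent past and future can
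depend on each other. A generic world is incompatible with that constraint to the
point of independence.

\subsection{Limitations and open problems}

\paragraph{Status of the results.}
All statements concern population laws and are proved in full in
Appendix~\ref{app:proofs}. Facts~2 and~3 are used qualitatively. We therefore obtain
no rate in Corollary~\ref{cor:approx} and no explicit member of $\cR$. That corollary
also keeps $d$ and $L$ fixed along the sequence.

\paragraph{Actions and piecewise smooth predictors.}
We treat autonomous latent dynamics. This covers a fixed latent feedback policy
whenever the closed-loop map is smooth. We do not treat stochastic policies or ReLU
predictors. The Lipschitz predictor of Proposition~\ref{prop:sharp}(b) is not claimed
to be a finite network.

\paragraph{Outlook.}
The predictor in Proposition~\ref{prop:sharp}(b) is not invertible. We do not know
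whether every ergodic automorphism of finite entropy is isomorphic to a bi-Lipschitz
or $C^1$ volume-preserving homeomorphism. That proposition shows that a Lipschitz
obstruction would have to use more than non-disjointness from a Lipschitz map.

\begin{thebibliography}{99}
\small
\bibitem{ak} D.~V. Anosov and A.~B. Katok. New examples in smooth ergodic theory.
Ergodic diffeomorphisms. \emph{Trans. Moscow Math. Soc.} 23, 1970.
\bibitem{source} F.~Arnez and A.~Gomez-Villa. The SIGReg objective as variational
free energy: a theoretical active-inference account of JEPA world models.
arXiv:2607.13612, 2026.
\bibitem{lejepa} R.~Balestriero and Y.~LeCun. LeJEPA: provable and scalable
self-supervised learning without the heuristics. arXiv:2511.08544, 2025.
\bibitem{vicreg} A.~Bardes, J.~Ponce and Y.~LeCun. VICReg:
variance-invariance-covariance regularization for self-supervised learning.
\emph{ICLR}, 2022.
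\bibitem{bp} L.~Barreira and Ya.~Pesin. \emph{Nonuniform Hyperbolicity}. Cambridge
University Press, 2007.
\bibitem{br} R.~Bowen and D.~Ruelle. The ergodic theory of Axiom A flows.
\emph{Invent. Math.} 29, 1975.
\bibitem{cg} B.~Chor and O.~Goldreich. Unbiased bits from sources of weak randomness
and probabilistic communication complexity. \emph{SIAM J. Comput.} 17, 1988.
\bibitem{dj} A.~del Junco. Disjointness of measure-preserving transformations,
minimal self-joinings and category. In \emph{Ergodic Theory and Dynamical Systems I},
Birkh\"auser, 1981.
\bibitem{dkrh} D.~Dolgopyat, A.~Kanigowski and F.~Rodriguez Hertz. Exponential mixing
implies Bernoulli. \emph{Ann. of Math.} 199, 2024.
\bibitem{fw} M.~Foreman and B.~Weiss. Measure preserving diffeomorphisms of the torus
are unclassifiable. \emph{J. Eur. Math. Soc.} 24, 2022.
\bibitem{furst} H.~Furstenberg. Disjointness in ergodic theory, minimal sets, and a
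problem in Diophantine approximation. \emph{Math. Systems Theory} 1, 1967.
\bibitem{gk} P.~G\'acs and J.~K\"orner. Common information is far less than mutual
information. \emph{Probl. Control Inform. Theory} 2, 1973.
\bibitem{halmos} P.~R. Halmos. In general a measure preserving transformation is
mixing. \emph{Ann. of Math.} 45, 1944.
\bibitem{katok} A.~Katok. Bernoulli diffeomorphisms on surfaces. \emph{Ann. of Math.}
110, 1979.
\bibitem{klindt} D.~Klindt, Y.~LeCun and R.~Balestriero. When does LeJEPA learn a
world model? arXiv:2605.26379, 2026.
\bibitem{krieger} W.~Krieger. On entropy and generators of measure-preserving
transformations. \emph{Trans. Amer. Math. Soc.} 149, 1970.
\bibitem{kush} A.~G. Kushnirenko. An upper bound for the entropy of a classical
dynamical system. \emph{Dokl. Akad. Nauk SSSR} 161, 1965.
\bibitem{lt} D.~Lind and J.-P. Thouvenot. Measure-preserving homeomorphisms of the
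torus represent all finite entropy ergodic transformations. \emph{Math. Systems
Theory} 11, 1977.
\bibitem{lewm} L.~Maes, Q.~Le Lidec, D.~Scieur, Y.~LeCun and R.~Balestriero.
LeWorldModel: stable end-to-end joint-embedding predictive architecture from pixels.
arXiv:2603.19312, 2026.
\bibitem{muchnik} An.~A. Muchnik. On common information. \emph{Theoret. Comput. Sci.}
207, 1998.
\bibitem{nicollier} L.~Nicollier, E.~Meinhardt-Llopis, M.~Pic, P.~Mus\'e and
G.~Facciolo. Beyond Gaussian worlds: latent geometry matters for JEPAs.
arXiv:2609.21656, 2026.
\bibitem{openai} OpenAI. A zero-entropy system without a smooth positive-volume
model. Preprint, \url{github.com/openai/math}, September 2026.
\bibitem{oseledets} V.~I. Oseledets. A multiplicative ergodic theorem. \emph{Trans.
Moscow Math. Soc.} 19, 1968.
\bibitem{quas} A.~Quas. Non-ergodicity for $C^1$ expanding maps and $g$-measures.
\emph{Ergodic Theory Dynam. Systems} 16, 1996.
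\bibitem{rokhlin} V.~A. Rokhlin. Entropy of metric automorphism. \emph{Dokl. Akad.
Nauk SSSR} 124, 1959.
\bibitem{vn} J.~von Neumann. Zur Operatorenmethode in der klassischen Mechanik.
\emph{Ann. of Math.} 33, 1932.
\bibitem{wyner} A.~D. Wyner. The common information of two dependent random
variables. \emph{IEEE Trans. Inform. Theory} 21, 1975.
\end{thebibliography}

\appendix
\section{Full Proof Development}
\label{app:proofs}

Stage~1 proves Proposition~\ref{prop:split}, Stage~2 proves
Proposition~\ref{prop:blocks}, and Stage~3 proves Theorem~\ref{thm:main}. The
remaining statements are proved in \S\ref{app:rest}.

\subsection{Stage 1: Smooth models split}
\label{app:stage1}

\begin{lemma}[Compact classes]
\label{lem:compact}
The class $\cM(d,L,\eps)$ is compact under locally uniform convergence of $(P,DP)$
and weak convergence of $\mu$. Suppose that $P$ is smooth and that $\mu$ is a
$P$-invariant probability measure with a density and a finite second moment. Then,
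for every $\eps>0$, we have $(P,\mu)\in\cM(d,L,\eps)$ for some $L$.
\end{lemma}

\begin{proof}
The Arzel\`a--Ascoli theorem and the moment bound give a convergent subsequence
$(P_k,\mu_k)\to(P,\mu)$ of any sequence. Invariance and the moment bound pass to the
limit. For each $R$, the functions $\max(\ln|\det DP_k|,-R)$ are uniformly bounded
and converge locally uniformly. So their limit has non-negative $\mu$-integral, and
we may let $R\to\infty$. The measures $\mu_k\wedge L\vol$ are tight. Any limit point
has mass at least $1-\eps$ and is dominated by both $\mu$ and $L\vol$. This proves
compactness.

For the second claim, only the determinant condition needs an argument. Let $p$ be
the density of $\mu$. The critical values of $P$ form a Lebesgue null set, so by
invariance the critical set is $\mu$-null. Near a regular point $P$ is a
diffeomorphism, and $\mu(P(U))\ge\mu(U)$ for Borel sets $U$ there. Hence
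$p(Pz)\,|\det DP(z)|\ge p(z)$ almost everywhere, and
\[
\frac1n\sum_{t<n}\ln|\det DP(z_t)|\ \ge\ \frac{\ln p(z_0)-\ln p(z_n)}{n}.
\]
The right side tends to zero in probability. Birkhoff's theorem, for a function
bounded above, now gives $\int\ln|\det DP|\,d\mu\ge0$.
\end{proof}

Fix $(P,\mu)\in\cM(d,L,\eps)$ and $\kappa,\eta>0$. By \eqref{eq:class}, Fact~2
applies; let $\chi$ be the constant it provides. Choose $0<\beta<1/8$ with
\begin{equation}
d\beta\bigl(\ln L+(2L+1)\chi\bigr)<\kappa\ln2 ,
\label{eq:beta}
\end{equation}
and set
\[
\ell=\lceil\beta n\rceil,\qquad \rho=e^{-\chi\ell/2},\qquad r=\rho^{4L},\qquad
B=\rho^{-1/2}.
\]
For a cut $n/4\le c<n$ put $a=c-\ell$, and define radii
\[
r_a=r\rho^2,\qquad r_c=r\rho,\qquad r_t=r\quad(t\ne a,c).
\]
Let $z_0$ be $(n,\chi,B)$-regular. For an integer interval $J=[i,j]\subset[0,n]$ and
$0<\theta\le1$, put
\[
\cB_J(\theta)=\{z:|P^{t-i}z-z_t|\le\theta r_t\ \ \forall t\in J\},\qquad
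\cL_J=\{v:|A_{i,t}v|\le r_t\ \ \forall t\in J\}.
\]
Throughout this stage $n$ is large, uniformly in $z_0$, $c$, $J$ and $\theta$.

\begin{lemma}[Linearisation of volume]
\label{lem:volume}
We have
$2^{-d-1}\theta^d\vol\cL_J\le\vol\cB_J(\theta)\le2^{d+1}\theta^d\vol\cL_J$.
\end{lemma}

\begin{proof}
On sequences $y=(y_t)_{t\in J}$ use the norm $\|y\|=\max_t|y_t|/r_t$. For
$i\le t<j$ define
\[
(\Delta y)_t=y_{t+1}-A_ty_t,\qquad
\mathsf N(y)_t=P(z_t+y_t)-z_{t+1}-A_ty_t .
\]
The sequence $(z_t+y_t)$ is an orbit exactly when $\Delta y=\mathsf N(y)$.

Decompose $w_s=w_s^E+w_s^F$ along $E_{s+1}\oplus F_{s+1}$. Then
\[
(\mathsf Gw)_t=\sum_{i\le s<t}A_{s+1,t}\,w_s^F-\sum_{t\le s<j}A_{t,s+1}^{-1}\,w_s^E
\]
satisfies $\Delta\mathsf Gw=w$. By \eqref{eq:regular},
$\max_t|(\mathsf Gw)_t|\le nB^2\max_s|w_s|$. Put $\Phi(y)=y-\mathsf G\mathsf N(y)$,
so that
\begin{equation}
\Delta\Phi(y)=\Delta y-\mathsf N(y).
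\label{eq:conj}
\end{equation}
If $\|y\|\le1$, then $\|DP(z_t+y_t)-A_t\|\le Lr^{1/L}=L\rho^4$. The radii differ by
a factor of at most $\rho^{-2}$. In the weighted norm, therefore,
\begin{equation}
\|D\Phi(y)-\mathrm{Id}\|\le nB^2\cdot L\rho^4\cdot\rho^{-2}=nL\rho .
\label{eq:near}
\end{equation}
This is exponentially small, and $\Phi(0)=0$. So $\Phi$ is injective on the unit
ball, and the image of the ball of radius $\theta$ lies in the ball of radius
$2\theta$. By the contraction principle that image contains the ball of radius
$\theta/2$.

For $y_i\in\R^d$, let $y$ be the displacement of the orbit of $z_i+y_i$, and put
$\Psi(y_i)=\Phi(y)_i$. By \eqref{eq:conj}, orbits correspond under $\Phi$ to
elements of $\ker\Delta$, and these are determined by their first coordinate. Hence
$\Psi$ is injective on $\cB_J(\theta)-z_i$, and
\[
\tfrac\theta2\cL_J\subset\Psi(\cB_J(\theta)-z_i)\subset2\theta\cL_J .
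\]

It remains to compute the Jacobian of $\Psi$. The coordinate changes
$y\mapsto(y_i,\Delta y-\mathsf N(y))$ and $y\mapsto(y_i,\Delta y)$ are triangular
with determinant one. Use the first in the domain of $\Phi$ and the second in its
range. By \eqref{eq:conj}, $\Phi$ then fixes the second group of coordinates. So
$\det D\Psi(y_i)=\det D\Phi(y)$. The dimension is at most $d(n+1)$, so by
\eqref{eq:near} this determinant lies in $[\frac12,2]$. The change of variables
formula completes the proof.
\end{proof}

\begin{lemma}[Factorisation]
\label{lem:linear}
We have
$\vol\cL_{[0,n]}\cdot\vol\cL_{[a,c]}\le2^{4d}\,\vol\cL_{[0,c]}\cdot\vol\cL_{[a,n]}$.
\end{lemma}

\begin{proof}
Transport $\cL_{[0,n]}$ and $\cL_{[0,c]}$ to time $a$ by $A_{0,a}$. This multiplies
both sides by the same factor. For a vector $v$ at time $a$, let $(v_t)$ be its
orbit under the matrices $A_t$. The four sets are now the unit balls of the norms
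$\|v\|_J=\max_{t\in J}|v_t|/r_t$, and each of the four intervals contains $a$ and
$c$.

Let $e\in E_a$ and $f\in F_a$. From \eqref{eq:regular},
\begin{equation}
\frac{|f_t|}{r_t}\le B\rho\,\frac{|f_a|}{r_a}\quad(t\ge c),\qquad
\frac{|e_t|}{r_t}\le B\rho\,\frac{|e_c|}{r_c}\quad(t<c).
\label{eq:separate}
\end{equation}
For $t=a$ the second inequality uses $e^{-\chi\ell}=\rho^2$. Note that
$B\rho\le\frac12$. So $\|e\|_J$ is attained at a time $t\ge c$ and depends only on
the right endpoint of $J$. Likewise $\|f\|_J$ is attained at a time $t<c$ and
depends only on the left endpoint.

Evaluate $e+f$ at a time where the larger of these two norms is attained. By
\eqref{eq:separate} and the triangle inequality,
\[
\tfrac12\max(\|e\|_J,\|f\|_J)\le\|e+f\|_J\le2\max(\|e\|_J,\|f\|_J).
\]
Thus, within a factor $2^d$, the volume of the unit ball is a function of the left
endpoint times a function of the right endpoint. The inequality follows.
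\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
The law of the read-out depends continuously on $(P,\mu)$, so the family is compact
by Lemma~\ref{lem:compact}. We bound the defect of one member.

\emph{Step 1: good orbits.} For each side length $h\in\{r,r\rho,r\rho^2\}$ choose a
grid of cubes such that the points within $n^{-2}h$ of a cube boundary have
$\mu$-measure at most $2dn^{-2}$. Such a grid exists by averaging over translations.
Call $z_0$ \emph{good} if it is $(n,\chi,B)$-regular and if, for all $0\le t\le n$,
the point $z_t$ avoids the three boundary layers and satisfies $|z_t|\le n$. The
last two conditions fail with probability $O(1/n)$.

Let $\mu'$ be the restriction of $\mu\wedge L\vol$ to the good points. It has mass
at least $1-\eps-\eta-o(1)$, and it does not depend on the cut.

\emph{Step 2: itineraries.} Fix the cut $c$. The \emph{itinerary} of an orbit lists,
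for each $t$, the cube of side $r_t$ containing $z_t$. Write $u$, $s$ and $v$ for
its restrictions to $[0,c]$, $[a,c]$ and $[c+1,n]$. Thus $s$ is a function of $u$.
For an itinerary $w$ on an interval, let $C_w$ be the set of points that follow it
when started at the left endpoint of that interval.

If $w$ is the itinerary of a good orbit on $J$, then
$\cB_J(n^{-2})\subset C_w\subset\cB_J(1)$. So for good orbits,
Lemmas~\ref{lem:volume} and~\ref{lem:linear} give
\begin{equation}
\mu'(C_{uv})\le L\vol C_{uv}\le
L\,2^{8d+4}n^{4d}\,\vol C_u\cdot\frac{\vol C_{sv}}{\vol C_s}.
\label{eq:markov}
\end{equation}
For fixed $s$, the last factor is a probability law in $v$. The sets $C_u$ arising
from good orbits are disjoint and lie in $[-n-1,n+1]^d$, so their total volume is at
most $(2n+2)^d$. Hence \eqref{eq:markov} bounds the $\mu'$-law of $(u,v)$ by
$O(n^{5d})$ times a mixture of product laws, indexed by $s$.

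\emph{Step 3: counting components.} The sets $C_s$ arising from good orbits are also
disjoint and lie in $[-n-1,n+1]^d$. Since $P$ is $L$-Lipschitz, each contains a cube
of side $n^{-2}r\rho^2L^{-\ell}$. Their number is therefore at most
\[
\bigl((2n+2)\,n^2L^\ell e^{(2L+1)\chi\ell}\bigr)^d\le2^{\kappa n}
\]
for large $n$, by \eqref{eq:beta}.

\emph{Step 4: the read-out.} Let $\nu'$ be the law of $(Y_0,\dots,Y_n)$ under $\mu'$.
Replacing each $z_t$ by the centre of its cube changes the conditional probability
of any binary word by a factor of at most $(1+4r\operatorname{Lip}g)^{n+1}\le2$.
After this replacement, the bits on the two sides of the cut are generated
separately from $u$ and from $v$, so product laws remain product laws. Thus $\nu'$
$\kappa$-splits for large $n$. The upper limit of the defect is at most $\eps+\eta$,
and $\eta$ was arbitrary.
\end{proof}

\subsection{Stage 2: Unreadable labels}
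\label{app:stage2}

\begin{lemma}[Bilinear checks]
\label{lem:relation}
Let $|\cW|=2^b$ with $b\ge1$, and let $0\le k\le b/2$ be an integer. There is a
relation $\cE\subset\cW\times\cW$ with exactly $2^{b-k}$ elements in every row and
column, such that for all $\phi,\psi:\cW\to[0,\infty)$,
\[
\sum_{(w,w')\in\cE}\phi(w)\psi(w')\le
2^{-k}\|\phi\|_1\|\psi\|_1+2^{b/2}\|\phi\|_2\|\psi\|_2 .
\]
The norms are taken with respect to counting measure.
\end{lemma}

\begin{proof}
Identify $\cW$ with $\mathbb F\times\mathbb F_2^k$, where $\mathbb F$ is the field
with $2^{b-k}$ elements. Fix an $\mathbb F_2$-linear surjection
$\pi:\mathbb F\to\mathbb F_2^k$. Relate $(x,y)$ to $(x',y')$ when $y+y'=\pi(xx')$.
The row and column counts are immediate. The indicator of the relation is
\[
2^{-k}\sum_\omega\omega(y)\,\omega(y')\,\omega(\pi(xx')),
\]
where $\omega$ runs over the characters of $\mathbb F_2^k$. The trivial character
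gives the first term of the bound. For any other character, $\omega(\pi(xx'))$ is a
Hadamard matrix, so the corresponding summand has operator norm $2^{(b-k)/2}$. These
summands act on the mutually orthogonal subspaces $\R^{\mathbb F}\otimes\omega$.
Their sum therefore has norm at most $2^{b/2}$.
\end{proof}

\begin{lemma}[A check removes little information]
\label{lem:junction}
Let $(W,W')$ be uniform on the relation $\cE$ of Lemma~\ref{lem:relation}. Let $U,V$
be finite-valued random variables on the same space, and put
\[
\Gamma=I(W;U)+I(W';V)-I(W,W';U,V).
\]
Then $\Gamma\le k$. Suppose moreover that there are an event $G$ with
$\Pr(G^c)\le\delta$, a number $K\ge1$, and a mixture $Q$ of $M$ product laws, such
that
\[
\Pr(G,\,U=u,\,V=v)\le K\,Q(u,v)\quad\text{for all }u,v,\qquad
M\,b\,2^k\le2^{b/2}.
\]
Then $\Gamma\le k\delta+\log(6K)$.
\end{lemma}

\begin{proof}
Write $p$ for the probabilities of the given random variables, and define
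\[
t(u,v)=\sum_{(w,w')\in\cE}p(w\mid u)\,p(w'\mid v)\ \le\ 1 .
\]
We have $H(W)=H(W')=b$ and $H(W,W')=2b-k$. Jensen's inequality, conditionally on
$(U,V)$, gives
\begin{equation}
\Gamma=k+\E\log\frac{p(W\mid U)\,p(W'\mid V)}{p(W,W'\mid U,V)}
\le\E\log\bigl(2^k\,t(U,V)\bigr).
\label{eq:jensen}
\end{equation}
In particular $\Gamma\le k$.

Write $Q=\sum_{s=1}^Mq_s\,Q_s\otimes Q_s'$, where we may assume $q_s>0$. Call $u$
\emph{admissible} if $p(u)>0$ and $\sum_sq_sQ_s(u)\le b\,p(u)$. Define admissibility
of $v$ in the same way. Each of $U$ and $V$ is inadmissible with probability at most
$1/b$. Let $G'$ be the part of $G$ on which both are admissible. Put
\[
\phi_s(w)=\sum_{u\text{ adm.}}Q_s(u)\,p(w\mid u),\qquad
\psi_s(w')=\sum_{v\text{ adm.}}Q_s'(v)\,p(w'\mid v).
\]
These functions have $\ell^1$ norm at most one. Since $W$ and $W'$ are uniform, both
are bounded pointwise by $b2^{-b}/q_s$. Hence
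$\|\phi_s\|_2\|\psi_s\|_2\le b2^{-b}/q_s$, and Lemma~\ref{lem:relation} gives
\[
\E[t(U,V)\mathbf 1_{G'}]\le K\sum_sq_s\sum_{(w,w')\in\cE}\phi_s(w)\psi_s(w')
\le K\bigl(2^{-k}+Mb\,2^{-b/2}\bigr)\le2K\,2^{-k}.
\]
Split \eqref{eq:jensen} according to $G'$ and apply Jensen's inequality again:
\[
\Gamma\le k\Bigl(\delta+\frac2b\Bigr)+\E\log\bigl(1+2^kt(U,V)\mathbf 1_{G'}\bigr)
\le k\delta+1+\log(1+2K)\le k\delta+\log(6K).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blocks}]
Put $h=b\,2^{-j_0}$ and $\kappa=\eps h/32$. Choose $j_1\ge j_0$ so large that
\begin{equation}
2hN^2\le2^{\eps hN/4}\quad\text{for all }N\ge2^{j_1},\qquad
2^{-j_1}+\sum_{j\ge j_1}\frac{\log(12\cdot2^j)+2^{1+j/2}}{2^{j+1}}\le\eps h .
\label{eq:j1}
\end{equation}

\emph{Step 1: distributing the checks.} The function $\delta_{n,\kappa}$ is
continuous. Indeed, if $\nu'\le\nu_n$ splits, then so does $\nu'\wedge\tilde\nu_n$,
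and its mass is smaller by at most $\|\nu_n-\tilde\nu_n\|_1$. So Fact~3 applies to
the functions $(\delta_{2^{j+2},\kappa}-\eps)_+$ on $\cK$. Average
$\lceil16/\eps\rceil$ of the resulting convex combinations, chosen with disjoint
supports. This gives a probability vector $(p_j)$, supported on $j_1\le j<J$ for
some $J$, such that
\begin{equation}
p_j\le\eps/16,\qquad
\sum_jp_j\,\delta_{2^{j+2},\kappa}(\nu)\le2\eps\quad\text{for every }\nu\in\cK .
\label{eq:weights}
\end{equation}

\emph{Step 2: the system.} For $j_0\le j<J$ define
\[
k_j=\lfloor(1-\eps)\,h\,p_j\,2^{j+1}\rfloor,\qquad b_{j_0}=b,\qquad
b_{j+1}=2b_j-k_j .
\]
Then
\begin{equation}
\eps h\le b_j2^{-j}\le h,\qquad k_j\le\eps h\,2^j/8\le b_j/2,\qquad
b_J2^{-J}\le\eps h+2^{-j_1}.
\label{eq:rates}
\end{equation}
Start from a set $\cW_{j_0}$ of $2^b$ labels. Let $\cW_{j+1}\subset\cW_j\times\cW_j$
be the relation of Lemma~\ref{lem:relation} with parameters $b_j$ and $k_j$. Thus
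$|\cW_j|=2^{b_j}$.

Divide $\Z$ into blocks of length $2^J$ with a uniformly random phase, and give them
independent uniform labels in $\cW_J$. The time shift is an automorphism of this
non-atomic space. Repeated halving gives level-$j$ blocks of length $2^j$ with
labels in $\cW_j$. Given the phase, each of these labels is uniform, because the
relations have constant row and column counts. Level $j_0$ is the required block
system.

\emph{Step 3: one merge.} Fix a joining with a process $Y$ of law $\nu\in\cK$, and
let $I_j$ be the block information at level $j$. Put $N=2^j$ and $n=4N$. Exactly one
level-$(j+1)$ block starts at a time $\tau\in\{1,\dots,2N\}$. Let $(W,W')$ be its
label, and let $U,V$ be the words of $Y$ on its two halves. By stationarity, the
conditional law of $(W,W',U,V)$ given $\tau$ does not depend on $\tau$, and
$I(W,W';U,V)=I_{j+1}$.

The joint law that defines $I_j$ is the average of the laws of $(W,U)$ and $(W',V)$.
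These have the same first marginal, and mutual information is convex in the channel.
Hence $I(W;U)+I(W';V)\ge2I_j$. In the notation of Lemma~\ref{lem:junction},
\[
2I_j-I_{j+1}\le\Gamma .
\]
For $j<j_1$ we have $k_j=0$, and so $2I_j\le I_{j+1}$.

Now let $j\ge j_1$. Take a measure $\nu'\le\nu_n$ of mass $1-\delta$ that
$\kappa$-splits. Using extra randomness, define an event $G$ with conditional
probability $\nu'(Y_0,\dots,Y_n)/\nu_n(Y_0,\dots,Y_n)$. Then $\Pr(G^c)=\delta$, and
\[
\Pr(G,\,U=u,\,V=v)\le\sum_{i=1}^{2N}\nu'\{(y_i,\dots,y_{i+2N-1})=uv\}.
\]
Apply Definition~\ref{def:split} to the $i$th summand with the cut $c=i+N-1$. This
gives the domination required in Lemma~\ref{lem:junction}, with
$K=2N\,2^{2\sqrt N}$ and $M\le2N\,2^{\eps hN/8}$. By \eqref{eq:j1} and
\eqref{eq:rates},
\[
M\,b_j\,2^{k_j}\le2hN^2\,2^{\eps hN/4}\le2^{\eps hN/2}\le2^{b_j/2}.
\]
So the lemma applies. Taking the infimum over $\nu'$, we obtain
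\begin{equation}
\frac{I_j}{2^j}-\frac{I_{j+1}}{2^{j+1}}\le
h\,p_j\,\delta_{2^{j+2},\kappa}(\nu)+\frac{\log(12\cdot2^j)+2^{1+j/2}}{2^{j+1}} .
\label{eq:step}
\end{equation}

\emph{Step 4: summation.} Sum over $j_0\le j<J$ and use $I_J\le b_J$. By
\eqref{eq:j1}--\eqref{eq:step},
\[
I_{j_0}2^{-j_0}\le\eps h+2\eps h+\eps h .
\]
That is, $I_{j_0}\le4\eps b$.
\end{proof}

\subsection{Stage 3: Genericity}
\label{app:stage3}

Fix the following data, each from a countable set:
\begin{itemize}[itemsep=1pt]
\item integers $d\ge1$ and $L\ge2$, and a rational $\eps\in(0,1)$;
\item $f=\mathbf 1_{D_0}-m(D_0)$, where $D_0$ is a dyadic interval;
\item $g(z)=\frac12+\frac14\cos(\omega\cdot z)$ or
$g(z)=\frac12+\frac14\sin(\omega\cdot z)$, where $\omega\in\mathbb Q^d$.
\end{itemize}
For $T\in\Aut$ let
\[
c(T)=\sup\Bigl|\int f(x)g(z)\,d\Lambda(x,z)\Bigr| ,
\]
where $\Lambda$ runs over the joinings of $T$ with members of $\cM(d,L,\eps)$. The
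supremum of the empty set is taken to be zero.

\begin{lemma}
\label{lem:baire}
The set $\{T:c(T)<12\eps\}$ is open and dense in $\Aut$.
\end{lemma}

\begin{proof}
\emph{Openness.} Let $T_k\to T$, and let $\Lambda_k$ join $T_k$ with $(P_k,\mu_k)$.
By Lemma~\ref{lem:compact} and tightness, we may assume that
$(P_k,\mu_k)\to(P,\mu)$ in the class and that $\Lambda_k\to\Lambda$ weakly. The
first marginal is always $m$. So $\int\phi\otimes\psi\,d\Lambda_k$ converges to
$\int\phi\otimes\psi\,d\Lambda$ for all $\phi\in L^1(m)$ and all bounded continuous
$\psi$. Moreover $\phi\circ T_k\to\phi\circ T$ in $L^1$, and
$\psi\circ P_k\to\psi\circ P$ locally uniformly. Hence $\Lambda$ joins $T$ with
$(P,\mu)$, and $c$ is upper semicontinuous.

\emph{Density.} By Fact~1 it suffices to approximate a weakly mixing $T_0$. Let
$\mathcal D$ be a partition into dyadic intervals on which $f$ is constant, and let
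$0<\eta<\eps/2$. Choose an integer $b\ge1/\eps$ with $2^{b/2}\ge2/\eps^2$. Pick
independent uniform points $x_w\in[0,1]$, one for each of $2^b$ labels $w$.

For $N=2^{j_0}$, let $v^w=(f(T_0^tx_w))_{0\le t<N}$, and write
$\langle v,y\rangle=N^{-1}\sum_tv_ty_t$. By the ergodic theorem for $T_0$ and for
$T_0\times T_0$, we can fix the points and $N\ge2/\eta$ so that:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item for each $w$, the empirical law of consecutive pairs of cells of $\mathcal D$
along $(T_0^tx_w)_{0\le t<N}$ is within $\eta/2$ of
$(m(D\cap T_0^{-1}D'))_{D,D'}$ in total variation;
\item $|\langle v^w,v^{w'}\rangle|\le\eps^2/2$ whenever $w\ne w'$.
\end{enumerate}

Apply Proposition~\ref{prop:blocks} to the family of Proposition~\ref{prop:split}.
Let $(\Omega,R)$ be the resulting block system. On each block with label $w$, write
the sequence of cells visited by $(T_0^tx_w)_{0\le t<N}$. This defines a stationary
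$\mathcal D$-valued process $(\Xi_t)$. By (a), the law of $(\Xi_0,\Xi_1)$ is within
$\eta$ of $(m(D\cap T_0^{-1}D'))_{D,D'}$.

Both spaces are non-atomic. So there is a measure isomorphism
$\iota:\Omega\to[0,1]$ that takes its value in the cell $\Xi_0$ outside an event of
probability at most $\eta$. Put $T=\iota R\iota^{-1}$. Then
\[
|m(D\cap T^{-1}D')-m(D\cap T_0^{-1}D')|\le3\eta\qquad(D,D'\in\mathcal D).
\]
Thus $T$ lies in any prescribed neighbourhood of $T_0$, once $\mathcal D$ is fine
enough and $\eta$ is small enough.

It remains to bound $c(T)$. Extend a joining $\Lambda$ to a two-sided stationary
process and add the read-out. This gives a joining of $R$ with a member of the
splitting family. Let $W$ be the label of the block containing time $0$, and let $U$
be the word of the read-out on that block. Then $I(W;U)\le4\eps b$.

For $y\in\{0,1\}^N$, let $S(y)=\{w:|\langle v^w,y\rangle|>\eps\}$. With suitable
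signs, Cauchy--Schwarz and (b) give
\[
\eps^2|S(y)|^2\le\Bigl\langle\sum_{w\in S(y)}\pm v^w,\sum_{w\in S(y)}\pm v^w\Bigr\rangle
\le|S(y)|+\frac{\eps^2}2|S(y)|^2 .
\]
So $|S(y)|\le2/\eps^2\le2^{b/2}$. Put $q=\Pr(W\in S(U))$. Conditioning on this event
gives $H(W\mid U)\le1+qb/2+(1-q)b$. Hence $qb/2-1\le4\eps b$, and $q\le10\eps$.

Time $0$ is uniformly placed in its block, independently of $(W,U)$. Therefore
\[
\Bigl|\int f\otimes g\,d\Lambda\Bigr|\le|\E\langle v^W,U\rangle|+2\eta
\le\eps+q+2\eta\le11\eps+2\eta .
\]
This bound holds for all $\Lambda$, so $c(T)<12\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cR$ be the intersection of the countably many sets of Lemma~\ref{lem:baire}
with the two residual sets of Fact~1. Take $T\in\cR$ and an encoding as in the
theorem. Let $\mu$ be the law of $Z_0$. The law of $(X_0,Z_0)$ is a joining of $T$
with $(P,\mu)$.

By Lemma~\ref{lem:compact}, for each rational $\eps\in(0,1)$ the pair $(P,\mu)$ lies
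in some $\cM(d,L,\eps)$. Hence $|\E f(X_0)g(Z_0)|<12\eps$ for all such $\eps$, and
so $\E f(X_0)g(Z_0)=0$. This holds for all the functions $f$ and $g$ above. By
continuity and uniqueness of characteristic functions, $X_0$ and $Z_0$ are
independent.

By stationarity, $X_{-k}$ and $Z_{-k}$ are independent for every $k$. They determine
$(X_t)_{t\ge-k}$ and $(Z_t)_{t\ge-k}$ respectively. Letting $k\to\infty$ completes
the proof.
\end{proof}

\subsection{Manifolds, approximate optima and sharpness}
\label{app:rest}

\begin{proof}[Proof of Corollary~\ref{cor:manifold}]
We realise $S$ as a factor of a Euclidean model. We may assume $\alpha<1$. Embed the
manifold $M$ in some $\R^D$, with normal spaces $N_x$. In $\R^D\times\R^D$ its
normal spaces are $N_x'=N_x\oplus\R^D$. Use the decomposition
$\R^D=T_{Sx}M\oplus N_{Sx}$ in the second summand. Then
\[
(v,\ t+v')\longmapsto\bigl(v',\ v+DS(x)^{-1}t\bigr)
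\]
is an isomorphism $N_x'\to N_{Sx}'$ that depends continuously on $x$.

Approximate it uniformly by a smooth matrix-valued function, compose with the
orthogonal projections onto $N_x'$ and $N_{Sx}'$, and take the isometric polar
factor. This gives isometries $O(x):N_x'\to N_{Sx}'$ of class $C^{1+\alpha}$ in $x$.
On a thin closed normal tube around $M$, define
\[
P(x+v)=Sx+O(x)v .
\]
The tube is a compact Lipschitz domain. By Whitney's extension theorem, $P$ extends
to a compactly supported $C^{1+\alpha}$ map of $\R^{2D}$, which is a smooth
predictor.

Given a joining of $T$ with $S$, add a vector $v$ that is conditionally uniform in
the normal ball. The result is a joining of $T$ with $P$. Its second marginal is
absolutely continuous and compactly supported. By Theorem~\ref{thm:main}, applied to
its two-sided extension, it is a product measure. So is the original joining.
Finally, a common non-trivial factor would give a non-product joining, namely the
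relatively independent joining over that factor.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
The characteristic functions of $Z_0^k$ converge in measure on bounded sets to the
Gaussian one. Testing against Schwartz functions shows that $Z_0^k$ converges in law
to $\mathcal N(0,I_d)$.

Along a further subsequence of any subsequence, $P_k\to P\in\cP(d,L)$ locally
uniformly and the law of $(X_0,Z_0^k)$ converges to some $\Lambda$. For bounded
measurable $\phi$ and bounded Lipschitz $\psi$, stationarity gives
\[
\E\,\phi(X_0)\psi(Z_0^k)=\E\,\phi(TX_0)\psi(P_k(Z_0^k))+o(1).
\]
As in Lemma~\ref{lem:baire}, $\Lambda$ is therefore a joining. By
Theorem~\ref{thm:main} it is the product measure.

So the conditional law of $Z_0^k$, given any value of $\varphi(X_0)$ of positive
probability, converges weakly to $\mathcal N(0,I_d)$. After the noise is added,
these conditional laws converge in total variation to a common limit, by Scheff\'e's
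lemma. The posterior of $\varphi(X_0)$ thus converges in probability to its prior.
Since $\varphi$ has finitely many values, the mutual information tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
By Krieger's theorem \cite{krieger}, an ergodic automorphism of entropy below one
bit has a two-set generator $\{A,A^c\}$. Since $T$ has zero entropy, the one-sided
sequence $(\mathbf 1_A(T^tx))_{t\ge0}$ already determines $x$ almost surely.

(a) Put $f(x)=2\sum_{t\ge0}3^{-t-1}\mathbf 1_A(T^tx)$. Let $P$ be a compactly
supported $C^\infty$ function equal to $3z$ on $[0,\frac13]$ and to $3z-2$ on
$[\frac23,1]$. Then $f\circ T=P\circ f$, and $f$ is injective outside a null set. An
affine change of variable gives mean zero and variance one.

(b) Given $X_0$, draw independent symbols $\Xi_t\in\{0,1,2\}$. Use the probabilities
$(\frac12,\frac14,\frac14)$ if $X_t\in A$, and $(\frac14,\frac14,\frac12)$
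otherwise. Since $T$ has zero entropy, $I(X_0;\Xi_0,\dots,\Xi_{n-1})=o(n)$. The
entropy rate of $\Xi$ is therefore
\[
H(\Xi_0\mid\Xi_1,\Xi_2,\dots)=\tfrac32=H(\Xi_0\mid X_0,\Xi_1,\Xi_2,\dots).
\]
So the two conditional laws of $\Xi_0$ agree, and
$\Pr(\Xi_0=0\mid\Xi_1,\Xi_2,\dots)=\frac14+\frac14\mathbf 1_A(X_0)$. Applying this
at all times $t\ge0$ shows that $(\Xi_t)_{t\ge0}$ determines $X_0$.

Let $q$ be the continuous map of $[0,1]$ with three full branches of slopes
$3,-3,3$. Let $V_t$ be the point whose $q$-itinerary is $(\Xi_s)_{s\ge t}$, so that
$V_{t+1}=q(V_t)$. Its law $\nu$ is non-atomic with full support. Also
$\nu(q(J))\le4\nu(J)$ for every interval $J$ inside a branch, because each symbol
has conditional probability at least $\frac14$. Let $F$ be the distribution function
of $\nu$. Then $\tilde q=F\circ q\circ F^{-1}$ is $4$-Lipschitz, fixes $0$ and $1$,
and preserves $m$.

Partition $\R$ into a locally finite family of intervals, on each of which the
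Gaussian density varies by a factor of at most $2$. On each interval, let $P$ be
$\tilde q$ conjugated by the conditional Gaussian distribution function. The
endpoints are fixed, so $P$ is $8$-Lipschitz on $\R$. Choose one interval with its
Gaussian probability, independently of everything else. Let $Z_t$ be the point of
that interval with conditional quantile $F(V_t)$. Then $Z_t\sim\mathcal N(0,1)$ and
$Z_{t+1}=P(Z_t)$, and $Z_0$ determines $X_0$.
\end{proof}

\end{document}
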